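# The Bayes generalization error at the singularity of a perceptron, uniformly in the input dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

When the true function is zero, a perceptron with one hidden unit and the uniform prior has Bayes generalization error asymptotic to $1/2T$ after $T$ examples, in every fixed input dimension $d+1$. We determine this error when the dimension may grow with $T$ at any rate. We assume Gaussian inputs, Gaussian noise of known variance, and an odd sigmoid of known gain, such as tanh. The leading term is explicit, holds uniformly in $d$, and falls from $1/2T$ to $1/4T$ as $d/T$ runs from zero to infinity. The same halving occurs for any fixed number of hidden units, once $d$ exceeds a constant. We also find the training error when $d$ and $T$ both diverge. For one unit with the Jeffreys prior, we prove the value $(d+1)/2T$ with error $O(d^2/T^2)$ in the range $d+1\le T/8$.

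## 1 Introduction

If the output weight of a hidden unit vanishes, its input weights have no effect on the network. The Fisher information degenerates at such a point, and counting parameters no longer gives the learning curve.

Watanabe [2, 3] showed that the Bayes generalization error of an analytic singular model is asymptotically a constant divided by $T$, and identified the constant by resolution of singularities. Amari, Park and Ozeki [1] treated a cone model and a perceptron with one hidden unit by means of Gaussian random fields; see also [4]. Their Bayesian result for the perceptron (Theorem 4 of [1] and the evaluation following it) gives $E_{gen}\approx1/2T$ for the uniform prior and $E_{gen}\approx(d+1)/2T$ for the Jeffreys prior. Watanabe and Amari [5] studied true functions near the singularity, and Kurumadani [6] gives recent bounds on the constants for larger networks.

In these results the dimension is fixed while $T\to\infty$. When the two are proportional, Barbier et al. [7] obtain the error of order one for a teacher drawn from the prior, which does not resolve an error of order $1/T$ at a singularity. The closest high-dimensional result concerns testing. Ingster, Tsybakov and Verzelen [8] showed that a dense linear signal in noise of known variance becomes detectable at size $\min(d^{1/4}T^{-1/2},T^{-1/4})$. This size will turn out to be the width of our posterior.

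We remove the restriction to fixed dimension from the Bayesian theorem of [1], for Gaussian inputs and the sigmoids specified in Section 2. For one hidden unit and the uniform prior we prove, uniformly in $d\ge1$,
$$
E_{gen}=\frac1{4T}\cdot\frac{2a^4T+A^2(d+1)}{a^4T+A^2(d+1)}+o\Big(\frac1T\Big),\tag{1}
$$
where $a$ and $A$ are two Gaussian integrals of the activation. Thus the value $1/2T$ is correct exactly when $d=o(T)$. Theorem 1 covers several hidden units and other priors, and Theorem 2 treats the Jeffreys prior.

The proof uses several earlier ideas. Lemma 1 is a finite-sample use of the integrations by parts behind Watanabe's equations of states [3]. Lemma 3 adapts Talagrand's convexity argument for partition functions [9]. Lemma 4 is the testing method of Le Cam and Schwartz, with statistics of the kind used in [8]. Log-normal limits like the one in Lemma 5 go back to [10].

## 2 Perceptron model and its singularity

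Put $n=d+1\ge2$ and let $x\sim N(0,I_n)$. The model is
$$
y=f(x;\theta)+\text{noise},\qquad f(x;\theta)=\sum_{i=1}^h v_i\,\psi(\omega_i\cdot x),
$$
with independent $N(0,1)$ noise. Here $\theta=(v,\omega)$, $v\in\mathbb R^h$, and each $\omega_i$ lies on the unit sphere $S^d$. As in [1], the gain is known, and we absorb it into $\psi$. We assume that $\psi$ is odd, bounded and continuously differentiable, and that
$$
c\,e^{-Cu^2}\le\psi'(u)\le C\tag{2}
$$
for some positive constants. Both $\tanh(\beta u)$ and $\operatorname{erf}(\beta u)$ qualify for every $\beta>0$.

The true distribution is at the singularity $v=0$, so $y$ is standard normal and independent of $x$. The prior is
$$
q(v)\,|v|^{2\lambda-h}\,dv\,d\omega,\qquad\lambda>0,\tag{3}
$$
where $d\omega$ is the uniform probability on $(S^d)^h$. The factor $q$ is positive, bounded and continuously differentiable, with $q(0)=1$ and $|\nabla\log q(v)|\le C(1+|v|)$. The main examples are:

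- the uniform prior, with $q\equiv1$ and $\lambda=h/2$;
- a Gaussian prior on $v$, again with $\lambda=h/2$;
- the Jeffreys prior of [1], with $h=1$, $q\equiv1$ and $\lambda=n/2$.

Let $G$ be standard normal, and define
$$
a=E[G\psi(G)]>0,\qquad A=E[\psi(G)^2],\qquad \rho=\frac{A^2n}{A^2n+a^4T}.\tag{4}
$$
The Hermite expansion of $\psi$ has only odd terms. Hence $E_x[\psi(\omega_1\cdot x)\psi(\omega_2\cdot x)]=K(\omega_1\cdot\omega_2)$, where
$$
|K(t)|\le A|t|,\qquad |K(t)-a^2t|\le A|t|^3.\tag{5}
$$
Projection onto linear functions gives
$$
E_x[f\,x]=a\sum_i v_i\omega_i,\qquad E_xf^2\ge a^2\Big|\sum_i v_i\omega_i\Big|^2.\tag{6}
$$

Constants $c,C$ never depend on $d$ or $T$. In Sections 4–6 the quantities $\psi,h,\lambda,q$ are fixed, and constants may depend on them. The standard probabilistic inequalities that we use can be found in [11, 12].

## 3 Generalization error and training error

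Let $D=\{(x_t,y_t)\}_{t\le T}$ be the data, and write $f_t=f(x_t;\theta)$. The likelihood ratio against the true density $p_0$ is
$$
L(\theta)=\exp\sum_{t=1}^T\big(y_tf_t-\tfrac12f_t^2\big).
$$
Brackets $\langle\cdot\rangle$ denote the posterior mean. The predictive density is $p(y|x,D)=p_0(y)\langle e^{yf-f^2/2}\rangle$. With a fresh example $(x,y)$, the two errors are
$$
E_{gen}=E\log\frac{p_0(y)}{p(y|x,D)},\qquad E_{train}=E\,\frac1T\sum_t\log\frac{p_0(y_t)}{p(y_t|x_t,D)}.
$$

We begin with an exact identity.

**Lemma 1.** *Suppose that $n\ge h$, that the posterior is almost surely proper, and that $E\langle|v|^2\rangle<\infty$. Then*
$$
E\sum_t\langle f_t\rangle^2=2\lambda+E\langle v\cdot\nabla\log q\rangle .
$$

*Proof.* Write $v=re$ with $|e|=1$. Almost every $\omega$ is a linearly independent family, and $\psi$ is strictly increasing. So almost surely $f_1\neq0$ for almost every $(e,\omega)$, and then $r^{2\lambda}qL$ vanishes at $r=0$ and $r=\infty$. Integrating its derivative in $r$, and then integrating over $(e,\omega)$, gives
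$$
\sum_t\langle f_t^2-y_tf_t\rangle=2\lambda+\langle v\cdot\nabla\log q\rangle .
$$
For almost all inputs, the normalizing integral is a Laplace transform in $(y_t)$ that is finite almost everywhere. It is therefore finite everywhere and smooth. Gaussian integration by parts gives $E[y_t\langle f_t\rangle]=E[\langle f_t^2\rangle-\langle f_t\rangle^2]$, and the lemma follows. ∎

Next we need an expansion whose constants do not involve the model. Let $F$ be any real random variable, with expectation denoted by $\langle\cdot\rangle$. Put
$$
m_j=\langle F^j\rangle,\qquad N=\langle F^{10}\rangle^{1/10},\qquad \kappa=(m_2-m_1^2)(m_2-3m_1^2).
$$
For a standard normal $y$, let $\Phi=yF-F^2/2$ and
$$
\Gamma=-E_y\log\langle e^\Phi\rangle,\qquad J=E_y\Big(\frac{\langle Fe^\Phi\rangle}{\langle e^\Phi\rangle}\Big)^2,\qquad \widetilde\Gamma=-E_y\log\frac{\langle e^{2\Phi}\rangle}{\langle e^\Phi\rangle}.
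$$

**Lemma 2.** *If $N<\infty$, then with absolute constants*
$$
J=m_1^2+\kappa+O(N^6),\qquad \Gamma=\tfrac12m_1^2+\tfrac14\kappa+O(N^6),\qquad \widetilde\Gamma=-m_2+\tfrac32m_1^2+O(N^4).
$$

*Proof.* For $|\tau|\le1$ and $b\in\{1,2\}$, let $\langle\cdot\rangle_{\tau,b}$ be the mean under the law tilted by $e^{b\Phi_\tau}$, where
$$
\Phi_\tau=\tau yF-\tfrac12\tau^2F^2=\tfrac12y^2-\tfrac12(y-\tau F)^2 .
$$
The weight decreases with $|y-\tau F|$, so tilting cannot increase a moment of $|y-\tau F|$.

Suppose first that $N>1$. The last remark gives $J\le E_y[2y^2+2\langle(y-F)^2\rangle]=4+2m_2$. Also $b\langle\Phi\rangle\le\log\langle e^{b\Phi}\rangle\le by^2/2$. Hence $J,\Gamma,\widetilde\Gamma$ are $O(N^2)$, which suffices.

Now let $N\le1$. By Jensen's inequality the tilted density is at most $e^{b(|y|+1)^2/2}$. Under the tilted law, therefore,
$$
\|F\|_{10}\le Ne^{b(|y|+1)^2/20},\qquad \|y-\tau F\|_{10}\le|y|+1 .
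$$
If $P$ is a monomial in $F$ and $y-\tau F$, then
$$
\partial_\tau\langle P\rangle_{\tau,b}=\langle\partial_\tau P\rangle_{\tau,b}+b\operatorname{Cov}_{\tau,b}\big(P,\,F(y-\tau F)\big).
$$
Each differentiation thus raises the total degree in $F$ by exactly one, and the total degree in $y-\tau F$ by at most one. In the next two derivatives no single mean has degree above nine, so Hölder's inequality gives
$$
\big|\partial_\tau^4\langle F\rangle_{\tau,1}^2\big|\le CN^6(|y|+1)^4e^{0.3(|y|+1)^2},
$$
$$
\big|\partial_\tau^4\log\langle e^{b\Phi_\tau}\rangle\big|\le CN^4(|y|+1)^4e^{0.4(|y|+1)^2}.
$$
These bounds, and the corresponding ones for lower derivatives, are integrable against the normal density. After averaging over $y$, both functions are even in $\tau$.

Let $k_2,k_3$ be the second and third cumulants of $F$. The quadratic Taylor polynomial of $\langle F\rangle_{\tau,1}$ is
$$
m_1+\tau yk_2+\tfrac12\tau^2\big((y^2-1)k_3-2m_1k_2\big).
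$$
Since $\kappa=k_2^2-2m_1^2k_2$, Taylor's theorem yields
$$
j(\tau):=E_y\langle F\rangle_{\tau,1}^2=m_1^2+\kappa\tau^2+O(N^6).
$$
We have $J=j(1)$. Gaussian integration by parts gives $-\partial_\tau E_y\log\langle e^{\Phi_\tau}\rangle=\tau j(\tau)$, so $\Gamma=\int_0^1\tau j(\tau)\,d\tau$. This proves the first two formulas. Taylor's theorem also gives $E_y\log\langle e^{b\Phi}\rangle=\frac12(b^2k_2-bm_2)+O(N^4)$, which proves the third. ∎

From now on $F=f(x;\theta)$, where $x$ is a fresh input and $\theta$ follows the posterior from $T$ examples. Then $E\Gamma=E_{gen}$ and $N\le C\langle|v|^{10}\rangle^{1/10}$.

Tilting by $e^\Phi$ amounts to adding $(x,y)$ as example number $T+1$. By exchangeability, $E\widetilde\Gamma$ is the training error for $T+1$ examples, and Lemma 1 evaluates $EJ$. Consequently, if the posteriors for $T$ and $T+1$ examples are proper with $E\langle|v|^{10}\rangle<\infty$, we have
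$$
EJ=\frac{2\lambda+E\langle v\cdot\nabla\log q\rangle_{T+1}}{T+1}=Em_1^2+E\kappa+O(EN^6),\tag{7}
$$
$$
E_{gen}=\tfrac12EJ-\tfrac14E\kappa+O(EN^6),\tag{8}
$$
$$
E_{train}(T+1)=-Em_2+\tfrac32Em_1^2+O(EN^4).\tag{9}
$$
The term $E\kappa$ is negligible in fixed dimension. We shall see that it has order $1/T$ when $d\gtrsim T$.

## 4 Random field of likelihoods

Rescale the output weights by
$$
v=\varepsilon s,\qquad \varepsilon^{-4}=\tfrac12\big(a^4T^2/n+A^2T\big).
$$
Then
$$
A^2T\varepsilon^4=2\rho,\qquad a^4T^2\varepsilon^4=2(1-\rho)n,\qquad T\varepsilon^2\asymp\sqrt{\min(n,T)}.\tag{10}
$$
In particular $cT^{-1/2}\le\varepsilon\le CT^{-1/4}$. We regard $L$ as a random field in $(s,\omega)$ and put
$$
Z=\int L(s,\omega)\,q(\varepsilon s)\,|s|^{2\lambda-h}\,ds\,d\omega .
$$

Take $k$ parameters $\theta^1,\dots,\theta^k$ with $|s^j|\le M$, and let $f^1,\dots,f^k$ be their functions. Integrating over the outputs gives
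$$
E\prod_{j}L(\theta^j)=\big(E_xe^{S}\big)^T,\qquad S=\sum_{i<j}f^i(x)f^j(x).\tag{11}
$$
Let $R$ be the largest absolute inner product between two of the $kh$ directions. By (5) and (10), $T|E_xS|\le C\sqrt nR$. Also $|S|\le C\varepsilon^2$. Hoeffding's lemma therefore gives
$$
\big(E_xe^{bS}\big)^T\le\exp(C+C\sqrt nR),\qquad|b|\le2,\tag{12}
$$
with $C$ depending on $k$ and $M$. For independent uniform directions, $P(\sqrt nR>t)\le Ce^{-t^2/2}$. So every moment of the right side of (12) is bounded uniformly in $n$.

**Lemma 3.** *For all $n$ and $T$, $EZ^{-2}\le C$.*

*Proof.* Let $\nu$ be the probability proportional to $|s|^{2\lambda-h}ds\,d\omega$ on $|s|\le1$. Put
$$
H=\sum_tf(x_t;\theta)f(x_t;\theta'),\qquad W=\iint e^{2|H|}\,d\nu\,d\nu,\qquad r=(1+\log W)^{-1/2}.
$$
Here $W$ and $r$ depend only on the inputs, and $EW\le C$ by (12).

Fix the inputs and write $\mathbf y=(y_t)$. Restricting the integral $Z$ to $|s|\le r$ gives $Z\ge cr^{2\lambda}V$, where $V(\mathbf y)=\int L(rs,\omega)\,d\nu$. We have $E_{\mathbf y}V=1$ and
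$$
E_{\mathbf y}V^2=\iint e^{r^2H}d\nu\,d\nu,\qquad E_{\mathbf y}|\nabla V|^2=\iint r^2He^{r^2H}d\nu\,d\nu .
$$
By Jensen's inequality both are at most $W^{r^2}\le e$. The Paley–Zygmund and Markov inequalities show that the set $B=\{V\ge\frac12,\ |\nabla V|\le9\}$ has probability at least $1/(4e)-e/81>1/24$.

Since $\log V$ is convex,
$$
\log V(\mathbf y)\ge-\log2-18\operatorname{dist}(\mathbf y,B).
$$
Gaussian concentration gives $P(\operatorname{dist}(\mathbf y,B)>t)\le24e^{-t^2/4}$. Hence $E_{\mathbf y}V^{-2}\le C$, and $EZ^{-2}\le CE(1+\log W)^{2\lambda}\le C$. ∎

Set $d_0=1$ if $h=1$, and $d_0=h+\lceil32\lambda\rceil+350$ if $h\ge2$. The latter value has not been optimized.

**Lemma 4.** *There is $T_0$ such that, for all $T\ge T_0$ and $d\ge d_0$, the posterior is almost surely proper and $E\langle|s|^{10}\rangle\le C$.*

*Proof.* Consider the shell $M\le|s|<2M$, where $M$ is a power of two exceeding a large constant. Call a probability *small* if it is at most $CM^{-2\lambda-22}$.

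Put $\delta=M^{-1/16}$, and call $\omega$ *spread* if $|\sum u_i\omega_i|\ge\delta|u|$ for all $u\in\mathbb R^h$. For $h=1$ this always holds. For $h\ge2$, failure implies that some $\omega_i$ is within $\sqrt h\,\delta$ of the span of the others. The squared distance to that span has the law $\mathrm{Beta}(\frac{n-h+1}2,\frac{h-1}2)$, which increases stochastically with $n$. So failure has prior probability at most $C\delta^{d_0+2-h}$, which is small.

We construct an event $\mathcal A_M$, not depending on $\theta$, with two properties:

- its complement has small probability under the true distribution;
- it has small probability under every $\theta$ in the shell with spread $\omega$.

We use the Marcinkiewicz–Zygmund inequality $\|\sum_{t\le T}(\xi_t-E\xi_t)\|_k\le C_k\sqrt T\|\xi_1\|_k$ for i.i.d. variables, with $k$ a large constant.

*Case 1: $M>T^2$.* Take $\mathcal A_M=\{|y_t|\le M^{1/4}\text{ for }t\le T_0\}$. The first property is clear.

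For the second, $|v|\ge\varepsilon M\ge cM^{3/4}$, so some $|v_i|\ge cM^{3/4}$. Given the other projections $\omega_j\cdot x$, the variable $g=\omega_i\cdot x$ is normal with standard deviation at least $\delta$. By (2), there is $\alpha>0$ such that $\psi'\ge cM^{-1/4}$ on $|g|\le\sqrt{\alpha\log M}$. In this range the condition $|f|\le2M^{1/4}$ confines $g$ to an interval of length $CM^{-1/4}$. Thus
$$
P(|f|\le2M^{1/4})\le2M^{-\alpha/2}+CM^{-3/16}.
$$
Adding the noise, we get $P_\theta(|y|\le M^{1/4})\le CM^{-\alpha'}$ for some $\alpha'>0$. It suffices to choose $T_0\ge(2\lambda+22)/\alpha'$.

*Case 2: $M\le T^2$ and $\sqrt T\varepsilon^2M\ge1$.* Take $\mathcal A_M=\{|\mathbf y|^2\le T+\sqrt{TM}\}$. The first property follows from the moment inequality.

By (6), $\sigma^2:=E_xf^2\ge a^2\delta^2|v|^2$. Hence
$$
\sqrt T\sigma^2\ge a^2M^{7/8},\qquad \frac{|v|^2}{\sqrt T\sigma^2}\le\frac{CM^{1/8}}{\sqrt T}\le CM^{-1/8}.
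$$
Under $\theta$, the mean of $|\mathbf y|^2$ is $T+T\sigma^2$, and $\mathcal A_M$ requires a deviation of at least $T\sigma^2/2$. So
$$
P_\theta(\mathcal A_M)\le C_k\Big(\frac{1+|v|^2}{\sqrt T\sigma^2}\Big)^k\le C_kM^{-k/8}.
$$

*Case 3: $M\le T^2$ and $\sqrt T\varepsilon^2M<1$.* By (10), $\rho\le\frac12$, so $a^2T\varepsilon^2\ge\sqrt n$. Also $|v|^2\le4/(T\varepsilon^2)\le C$. Put $Y=\sum_ty_tx_t/|\mathbf y|$ and take $\mathcal A_M=\{|Y|^2\le n+\sqrt{nM}\}$. Under the true distribution $|Y|^2$ is $\chi^2_n$, which gives the first property.

Under $\theta$, the components of the inputs orthogonal to all $\omega_i$ are independent of $\mathbf y$. The corresponding part of $|Y|^2$ is therefore $\chi^2_{n-h}$. It exceeds $n-\sqrt{nM}$ except with small probability.

Let $e$ be the unit vector along $\sum v_i\omega_i$. The variables $y_t\,e\cdot x_t$ have bounded moments. By (6), their sum has mean at least
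$$
Ta\delta\varepsilon M\ge\sqrt T\,n^{1/4}M^{15/16}.
$$
Except with small probability, the sum exceeds half of this value and $|\mathbf y|^2\le T\sqrt M$. Then $(e\cdot Y)^2\ge\frac14\sqrt nM^{11/8}>2\sqrt{nM}$. Adding the two parts of $|Y|^2$ proves the second property.

*Summation over shells.* Let $Z_M$ be the contribution of the shell to $Z$. The shell has prior mass at most $CM^{2\lambda}$, and $E[1_{\mathcal A_M}L(\theta)]=P_\theta(\mathcal A_M)$. Therefore
$$
E[1_{\mathcal A_M}Z_M]\le CM^{-22}.
$$
By Borel–Cantelli, almost surely $\mathcal A_M$ holds for all large $M$. Bounded sets of $s$ contribute a finite amount, so $Z<\infty$ almost surely. Finally, $Z_M/Z\le(Z_M/Z)^{1/2}$, so Cauchy–Schwarz and Lemma 3 give
$$
E\frac{Z_M}Z\le P(\mathcal A_M^c)+\big(E[1_{\mathcal A_M}Z_M]\,EZ^{-1}\big)^{1/2}\le CM^{-11}.
$$
Multiply by $(2M)^{10}$ and sum over $M$. ∎

## 5 Gaussian limit of the posterior

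In this section $\min(d,T)\to\infty$, with no condition on $d/T$. We show that, once the directions are integrated out, the field is governed by a single Gaussian variable. Define
$$
U(g)=\frac{\int_0^\infty u^{\lambda}e^{ug-u^2/2}\,du}{\int_0^\infty u^{\lambda-1}e^{ug-u^2/2}\,du},\qquad \mu_\lambda=E\,U(G)>0 .
$$
Thus $U(g)$ is the mean of a law on $(0,\infty)$. Integration by parts in $u$ shows that the second moment of this law is $\lambda+gU(g)$, and its variance is $U'(g)$. Since $E[GU(G)]=EU'(G)$, we obtain
$$
E\,U(G)^2=\lambda .\tag{13}
$$

**Lemma 5.** *As $\min(d,T)\to\infty$, we have $E\langle|s|^2\rangle\to\mu_\lambda$ and $E\langle|s|^2\rangle^2\to\lambda$.*

*Proof.* Let $\Lambda(s)=\int L(s,\omega)\,d\omega$. We first show that, for fixed $s^1,\dots,s^k$,
$$
E\prod_j\Lambda(s^j)\to e^{\Sigma},\qquad \Sigma=\sum_{i<j}|s^i|^2|s^j|^2 .\tag{14}
$$
It suffices to consider subsequences on which $\rho\to\rho_*$. In (11),
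$$
T\log E_xe^S=TE_xS+\tfrac12T\operatorname{Var}_xS+O(T\varepsilon^6),
$$
and the remainder tends to zero. By (5) and (10),
$$
TE_xS=\sqrt{2(1-\rho)}\sum_{i<j}\sum_{l,m}s^i_ls^j_m\,\sqrt n\,\omega^i_l\cdot\omega^j_m+O(\sqrt nR^3).
$$
The scaled inner products of independent uniform directions converge jointly to independent standard normals. Hence $TE_xS$ converges in law to $N(0,2(1-\rho_*)\Sigma)$.

Also $R\to0$ in probability. At $R=0$ the variables $f^j/\varepsilon$ are independent and centered, with variances $A|s^j|^2$. Their joint moments are continuous in the Gram matrix of the directions. So $\frac12T\operatorname{Var}_xS\to\rho_*\Sigma$ in probability. The bound (12) gives uniform integrability, and the limit in (14) is $e^{(1-\rho_*)\Sigma}e^{\rho_*\Sigma}=e^\Sigma$.

The limits (14) are the joint moments of the field $\exp(|s|^2G-|s|^4/2)$. A log-normal law is not determined by its moments, so a further step is needed. Fix a unit vector $e$ and put $\zeta(u)=e^{u^2/2}\Lambda(\sqrt u\,e)$. Expanding squares and applying (14) gives
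$$
\Lambda(s)-e^{-|s|^4/2}\zeta(|s|^2)\to0,\qquad \zeta(u)\zeta(u')-\zeta(u+u')\to0\qquad\text{in }L^2 .
$$
All these variables have bounded moments of every positive order. The second relation implies $\zeta(j/k)-\zeta(1/k)^j\to0$ in probability. It follows that
$$
\zeta(u)-\zeta(1)^u\to0\tag{15}
$$
in probability for rational $u>0$. By (14), $\|\zeta(u)-\zeta(u')\|_2\to\|e^{uG}-e^{u'G}\|_2$. Approximation by rationals then extends (15) to every $u>0$. The moment bounds make it a convergence in $L^1$.

Put $G_T=\log\zeta(1)$. Since $E\zeta(u)=e^{u^2/2}$, (15) gives $Ee^{uG_T}\to e^{u^2/2}$ for all $u>0$. Under the law tilted by $e^{G_T}$, the moment generating function of $G_T$ therefore converges near zero to that of $N(1,1)$, so the tilted laws converge. Removing the tilt against compactly supported test functions shows that $G_T\to N(0,1)$ in law.

Dominated convergence now gives, for each $M$,
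$$
E\int_{|s|\le M}\Big|q(\varepsilon s)\Lambda(s)-e^{|s|^2G_T-|s|^4/2}\Big|\,|s|^{2\lambda-h}ds\to0 .
$$
With $u=|s|^2$, the measure $|s|^{2\lambda-h}ds$ becomes a multiple of $u^{\lambda-1}du$. So the posterior mean of $|s|^2$, conditioned on $|s|\le M$, converges in law to $U(G)$ with both integrals cut off at $M^2$. Conditioning changes the posterior mean by at most $\langle|s|^21_{|s|>M}\rangle$, whose expectation is at most $CM^{-8}$ by Lemma 4.

Thus $\langle|s|^2\rangle\to U(G)$ in law. By Lemma 4 its first two moments converge as well, and (13) completes the proof. ∎

**Lemma 6.** *As $\min(d,T)\to\infty$,*
$$
Em_2\sim\mu_\lambda A\varepsilon^2,\qquad Em_2^2\sim\lambda A^2\varepsilon^4 .
$$

*Proof.* Draw $\theta,\theta'$ independently from the posterior, and let $R$ refer to their $2h$ directions. We claim that $E\langle1_{R>\eta}\rangle\to0$ for each $\eta>0$.

By Lemma 4 we may restrict to $|s|,|s'|\le M$. The posterior probability is then $I/Z^2$, where $I$ is the prior integral of $L(\theta)L(\theta')$ over the event. By (11) and (12),
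$$
EI\le CE_\omega\big[1_{R>\eta}e^{C\sqrt nR}\big]\to0 .
$$
Since $I/Z^2\le\sqrt I/Z$, Cauchy–Schwarz and Lemma 3 prove the claim.

Now $E_xm_2=\langle E_xf^2\rangle$ and $E_xm_2^2=\langle E_xf^2f'^2\rangle$, where $f'=f(x;\theta')$. By continuity in the Gram matrix,
$$
E_xf^2=\varepsilon^2|s|^2(A+r_1),\qquad E_xf^2f'^2=\varepsilon^4|s|^2|s'|^2(A^2+r_2),
$$
where $r_1,r_2$ are bounded and tend to zero uniformly as $R\to0$. The claim, Lemma 4 and Cauchy–Schwarz show that $r_1$ and $r_2$ contribute $o(\varepsilon^2)$ and $o(\varepsilon^4)$. Lemma 5 evaluates the main terms. ∎

## 6 Bayesian predictive distribution

We now combine the estimates, for $T\ge T_0$ and $d\ge d_0$. Lemma 4 gives $EN^k\le C\varepsilon^k$ for $k\le10$. Hence (7) reads
$$
EJ=\frac{2\lambda}{T+1}+\Delta,\qquad \Delta=O(\varepsilon/T),
$$
with $\Delta=0$ if $q\equiv1$. Since $E|\kappa|\le C\varepsilon^4\le C/T$, (7) also gives $Em_1^2\le C/T$. Therefore
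$$
|E\kappa-Em_2^2|\le4E[m_1^2m_2]\le4E[|m_1|N^3]\le CT^{-1/2}\varepsilon^3 .
$$
Substitution in (8) yields
$$
E_{gen}=\frac\lambda T+\frac\Delta2-\frac14Em_2^2+O\big(T^{-2}+T^{-1/2}\varepsilon^3+\varepsilon^6\big).\tag{16}
$$

By (10), the remainder is always $O(\varepsilon^4)$, and it is $o(\varepsilon^4)$ when $\min(d,T)\to\infty$. The term $Em_2^2$ is always $O(\varepsilon^4)=O(\rho/T)$. By Lemma 6, it is asymptotic to $2\lambda\rho/T$ when $\min(d,T)\to\infty$.

To get uniformity in $d$, take any sequence with $T\to\infty$. It has a subsequence on which either $d\to\infty$ or $d$ is bounded. In the second case $\rho\to0$. In both cases (16) gives $TE_{gen}-\lambda(1-\rho/2)\to0$.

For the training error, let $\min(d,T)\to\infty$. The last two terms of (9) are $O(1/T)=o(\varepsilon^2)$. Lemma 6 evaluates the first term, and $A\varepsilon^2=\sqrt{2\rho/T}$. Replacing $T+1$ by $T$ changes this by a factor tending to one. This proves the main result.

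**Theorem 1.** *In the model of Section 2, fix $\psi,h,\lambda,q$, and let the true function be zero. Let $\rho$ be given by (4), and let $d_0$ be as in Section 4, so that $d_0=1$ for one hidden unit.*

*(i) As $T\to\infty$,*
$$
\sup_{d\ge d_0}\Big|\,TE_{gen}-\lambda\Big(1-\frac\rho2\Big)\Big|\to0 .
$$

*(ii) If $q\equiv1$, then $|\lambda/T-E_{gen}|\le C\rho/T$ for all $T\ge T_0$ and $d\ge d_0$. Moreover, as $\min(d,T)\to\infty$,*
$$
\frac\lambda T-E_{gen}\sim\frac{\lambda\rho}{2T}.
$$

*(iii) As $\min(d,T)\to\infty$,*
$$
E_{train}\sim-\mu_\lambda\sqrt{2\rho/T}.
$$

Taking $h=1$, $\lambda=1/2$ and $q\equiv1$ gives the case studied in [1].

**Corollary 1.** *For one hidden unit in the model of Section 2, with the uniform prior, formula (1) holds uniformly in $d\ge1$. As $T\to\infty$, we have $E_{gen}\sim1/2T$ if and only if $d/T\to0$, and $E_{gen}\sim1/4T$ if and only if $d/T\to\infty$.*

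The proof explains the factor of two. Lemma 1 fixes the sum $Em_1^2+Em_2^2$ at about $2\lambda/T$. The first term is the squared error of the predictive mean, and the second is, to leading order, the squared excess of the predictive variance. The Kullback–Leibler divergence weights them by $1/2$ and $1/4$. As the dimension grows, the fraction $\rho$ of the sum moves to the second term.

Parts (ii) and (iii) also relate the two errors. For $q\equiv1$ and $\min(d,T)\to\infty$,
$$
\frac\lambda T-E_{gen}\sim\frac{\lambda}{4\mu_\lambda^2}\,E_{train}^2 .
$$
Neither the activation nor the ratio $d/T$ appears in this relation.

## 7 Predictive distribution under the Jeffreys prior

Let $h=1$ and take the prior $|v|^d\,dv\,d\omega$. Now $\lambda=n/2$ grows with the dimension, so Lemma 4 does not apply, and we bound the posterior directly. Constants in this section depend only on $\psi$. Assume $n\le T/8$, and put
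$$
B(\omega)=\sum_ty_t\psi(\omega\cdot x_t),\qquad Q(\omega)=\sum_t\psi(\omega\cdot x_t)^2,\qquad B^*=\sup_\omega|B|,\qquad Q_*=\inf_\omega Q .
$$
Let $X$ be the $T\times n$ matrix of inputs.

Since $\psi$ is odd and Lipschitz, the Sudakov–Fernique inequality gives
$$
E_{\mathbf y}B^*\le CE_{\mathbf y}\Big|\sum_t y_tx_t\Big|\le C\|X\|_F .
$$
Also $B^*$ is $C\sqrt T$-Lipschitz in $\mathbf y$. Gaussian concentration yields $\|B^*\|_{20}\le C\sqrt{nT}$.

To bound $Q_*$, note that $|\psi(u)|\ge c_1\min(|u|,1)$. Let $\eta$ be small, and suppose that $Q(\omega)\le c_1^2\eta^2T/4$ and $\|X\|_{op}\le\sqrt T/\eta$. Then $|\omega\cdot x_t|\le\eta$ for at least $3T/4$ indices.

Take an $\eta^2/2$-net of the sphere with at most $(5/\eta^2)^n$ points, and let $\omega'$ be its point nearest to $\omega$. Since $|X(\omega-\omega')|^2\le\eta^2T/4$, at least $T/2$ indices satisfy $|\omega'\cdot x_t|\le2\eta$. For a fixed $\omega'$ this has probability at most $2^T(2\eta)^{T/2}$. The operator norm bound fails with probability at most $e^{-T(1/\eta-2)^2/2}$. Hence, for all $\eta$ below a constant,
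$$
P(Q_*\le c_1^2\eta^2T/4)\le(C\eta)^{T/4}.
$$
It follows that $\|1/Q_*\|_{20}\le C/T$ for large $T$. In particular $Q_*>0$ almost surely, and the posterior is proper.

Given $\omega$, the variable $z=v\sqrt Q$ has posterior density proportional to $|z|^de^{-(z-b)^2/2}$, where $b=B/\sqrt Q$. Integration by parts shows that its moments satisfy
$$
Ez^{10}=b\,Ez^9+(n+8)Ez^8 .
$$
By Hölder's inequality, $\|z\|_{10}\le|b|+\sqrt{n+8}$. Therefore
$$
E\langle|v|^{10}\rangle\le E\Big(\frac{B^*}{Q_*}+\sqrt{\frac{n+8}{Q_*}}\Big)^{10}\le C\Big(\frac nT\Big)^5 .
$$
The same bound holds for $T+1$ examples. In (7) and (8) we now have $EJ=n/(T+1)$ and $E|\kappa|+EN^6\le C(n/T)^2$. This gives the second theorem.

**Theorem 2.** *Consider one hidden unit in the model of Section 2, with the Jeffreys prior and true function zero. There are $C$ and $T_1$, depending only on $\psi$, such that for $T\ge T_1$ and $2\le d+1\le T/8$,*
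$$
\Big|E_{gen}-\frac{d+1}{2T}\Big|\le C\,\frac{d^2}{T^2}.
$$

Thus the Jeffreys value of [1] holds whenever $d=o(T)$. Some restriction on $d$ is necessary. In the coordinate $w=v\omega$ the prior is a multiple of Lebesgue measure on $\mathbb R^n$, and $|f_t|\le C|w\cdot x_t|$. If $d\ge T$, the set $\{w:|w\cdot x_t|\le1\text{ for all }t\}$ has infinite volume, and $L$ is bounded away from zero on it. The posterior is then improper.

## 8 Conclusions and discussions

For Gaussian inputs, we have found the leading Bayes generalization error at the zero function of a perceptron for every ratio of dimension to sample size. The fixed-dimension value is multiplied by $1-\rho/2$. So the independence of dimension found in [1] persists up to a factor of two, and large dimension lowers the error.

The cone model of [1] has no such transition. There, rescaling the radial parameter shows that the normalizing integral has the law of $T^{-\lambda}$ times a variable whose law is free of $T$. Hence $E_{gen}=\lambda\log(1+1/T)$ in every dimension. Under the uniform prior, the two models agree to leading order exactly when $d=o(T)$.

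Our proofs use a known noise variance and gain, a fixed number of hidden units, and a true function exactly at the singularity. They do not determine the Jeffreys error when $d$ is proportional to $T$, and they do not address the maximum likelihood theorems of [1].

## References

[1] S. Amari, H. Park and T. Ozeki. Geometrical singularities in the neuromanifold of multilayer perceptrons. *Advances in Neural Information Processing Systems* 14, 2002.

[2] S. Watanabe. Algebraic analysis for nonidentifiable learning machines. *Neural Computation* 13, 2001.

[3] S. Watanabe. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.

[4] S. Amari, H. Park and T. Ozeki. Singularities affect dynamics of learning in neuromanifolds. *Neural Computation* 18, 2006.

[5] S. Watanabe and S. Amari. Learning coefficients of layered models when the true distribution mismatches the singularities. *Neural Computation* 15, 2003.

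[6] Y. Kurumadani. Upper bounds for local learning coefficients of three-layer neural networks. arXiv:2603.12785, 2026.

[7] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* 116, 2019.

[8] Yu. I. Ingster, A. B. Tsybakov and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics* 4, 2010.

[9] M. Talagrand. *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

[10] M. Aizenman, J. L. Lebowitz and D. Ruelle. Some rigorous results on the Sherrington–Kirkpatrick spin glass model. *Communications in Mathematical Physics* 112, 1987.

[11] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[12] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
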